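# The Best Certificate That Pruning Cannot Hurt: Optimal Monotone Robustness Bounds in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate is *monotone* if pruning never increases it. Pedley et al. (2025) gave a monotone certificate for neural policies in state-adversarial Markov decision processes (SA-MDPs). We determine how small such a certificate can be. We give a formula for the least one, and show that the earlier certificate can exceed it by a factor of order $\sqrt n$ per layer at width $n$. We then construct a monotone certificate that is computable in polynomial time, is never larger than the earlier one, and is within a factor $1.139$ per layer of the least one at every width. Its ratio is optimal: any improvement is Unique-Games-hard, at every depth for $\ell_\infty$ attacks and at every depth at least two for $\ell_2$ attacks. Against products of layer norms, its exact ratio per layer lies between $1.080$ and $1.085$ and is determined by the persistence exponent of a Gaussian autoregression.

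## 1 Introduction

Policies trained by reinforcement learning (RL) are often compressed before deployment, and afterwards they act on observations that an adversary may corrupt. It is therefore useful to have a robustness guarantee that is computed once and survives any later pruning.

The main theorem of Pedley et al. (2025) provides one. It bounds the value lost to an optimal adversary by a multiple of a product of matrix norms, none of which grows when weights are deleted. It leaves open how much of this product is necessary. The question matters because the true sensitivity of a policy is not monotone: deleting one of two cancelling connections can turn a constant network into a sensitive one. A monotone certificate must anticipate exponentially many pruned networks.

We show that a single semidefinite program anticipates all of them, with the best accuracy available in polynomial time.

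**Our contributions.**

- *A near-least certificate:* we replace the product of norms by a smaller monotone quantity, within an explicit width-independent factor of every monotone certificate (Theorem 3.1).
- *Matching hardness:* we show that this factor is the exact threshold for efficient computation (Theorem 3.2).
- *Refinements:* we find the sharp ratio against layerwise certificates (Theorem 3.3), and give a further reduction for activations such as ReLU and tanh (Theorem 3.4).

## 2 Related work

### 2.1 Certified robustness in RL

Zhang et al. (2020) introduced SA-MDPs and bounded the loss of value by a total variation distance between action distributions. Kumar et al. (2022) certify returns by smoothing observations, and Li et al. (2026) treat risk-sensitive objectives. The closest work is that of Pedley et al. (2025), who asked for monotonicity under pruning. We keep their setting and optimize the factor that depends on the network.

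### 2.2 Pruning and Lipschitz bounds

**Path bounds.** Replacing each weight by its absolute value gives Lipschitz bounds of path-norm type (Neyshabur et al., 2015; Combettes and Pesquet, 2020; Gonon et al., 2024). These are the strongest earlier monotone bounds we know of. They discard signs, which costs a factor $2$ per layer (Section 4).

**Semidefinite bounds.** Fazlyab et al. (2019) bound the Lipschitz constant of a fixed network using one quadratic constraint per neuron, a device we borrow. Wang et al. (2022) prove approximation ratios for one hidden layer through Grothendieck's inequalities. These bounds need not survive pruning. Shamrai (2025) bounds the change in a controller's output caused by a given pruning step.

### 2.3 Rounding and hardness

Our rounding extends that of Goemans and Williamson (1995), and our constant $\kappa_0$ is the reciprocal of theirs. Our reduction uses the test of Khot et al. (2007) and the Majority is Stablest theorem of Mossel et al. (2010), in the form given by Dinur et al. (2009). The Gaussian example in Appendix B.4 is modelled on Feige and Schechtman (2002). The function $\lambda_2$ below is the persistence exponent of the Gaussian AR(1) process; see Aurzada and Kettner (2019).

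To our knowledge, the formula for the least monotone certificate, its relaxation across layers, and the resulting sharp ratios are new.

## 3 Optimal Robustness Bounds in SA-MDPs

### 3.1 Setting

States lie in $\mathbb R^{n_0}$, rewards are bounded in absolute value by $R_{\max}$, and the discount is $\gamma$. The adversary replaces the observed state $s$ by some $\hat s$ with $\|\hat s-s\|_p\le\varepsilon$, where $p\in\{2,\infty\}$. For an optimal adversary $\nu^*$, write
$$\mathrm{Gap}(\pi)=\sup_s\{V^\pi(s)-\tilde V^{\pi\circ\nu^*}(s)\}.$$
Zhang et al. (2020, Theorem 5) prove that
$$\mathrm{Gap}(\pi)\le\alpha\sup_{\|\hat s-s\|_p\le\varepsilon}D_{\rm TV}\big(\pi(\cdot|s),\pi(\cdot|\hat s)\big),\qquad \alpha=2\Big[1+\frac{\gamma}{(1-\gamma)^2}\Big]R_{\max}.\tag{1}$$

**Policy classes and constants.** The policy $\pi_\theta$ is either $\mathcal N(g(s),\Sigma)$ with fixed $\Sigma\succ0$, or $\mathrm{softmax}(g(s))$. Here $g$ is a feedforward network with weights $\theta=(W_1,\dots,W_L)$, arbitrary biases, and elementwise Lipschitz activations $\sigma_1,\dots,\sigma_{L-1}$. Let $\Lambda$ be the product of their Lipschitz constants. Put $c=(2\pi\lambda_{\min}(\Sigma))^{-1/2}$ for Gaussian policies and $c=1/\sqrt8$ for softmax policies.

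**Certificates.** A *certificate* is a function $C(\theta)$ such that
$$\|g(s)-g(\hat s)\|_2\le\Lambda\,C(\theta)\,\|s-\hat s\|_p$$
for all inputs, biases and Lipschitz activations. It is *monotone* if $C(\theta')\le C(\theta)$ whenever $\theta'$ is a pruning of $\theta$, that is, arises by setting some weights to zero. The certificate of Pedley et al. and the path bound are, respectively,
$$N(\theta)=n_0^{\frac12-\frac1p}\prod_{\ell}\min\Big\{\|W_\ell\|_F,\sqrt{\|W_\ell\|_1\|W_\ell\|_\infty}\Big\},\qquad P(\theta)=\big\||W_L|\cdots|W_1|\big\|_{p\to2}.$$
Absolute values are entrywise. Their theorem reads $\mathrm{Gap}(\pi_{\theta'})\le\alpha c\Lambda N(\theta')\varepsilon\le\alpha c\Lambda N(\theta)\varepsilon$.

This statement includes two corrections. The factor $\sqrt{n_0}$ is needed for $p=\infty$, since their proof treats $p=2$. Also, their softmax constant $1/4$ is too small: moving the logits from $(0,0)$ to $(t,-t)$ gives total variation $\frac12\tanh t$, which exceeds $\sqrt2\,t/4$ for small $t>0$.

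**The new certificate.** Attach unit vectors $u_i$ to the rows and $v_j$ to the columns of a matrix $W$, and define the nonnegative matrix
$$W[u,v]_{ij}=\tfrac12\big(|W_{ij}|+W_{ij}\langle u_i,v_j\rangle\big).$$
Maximizing over unit vectors of any dimension, set
$$S(\theta)=\max\big\|W_L[u^L,v^L]\cdots W_1[u^1,v^1]\big\|_{p\to2}.\tag{2}$$
Let $H(\theta)$ be the same maximum with all $u^\ell_i,v^\ell_j\in\{\pm1\}$.

**Additional notation.** Let $X,Y$ be standard Gaussians with correlation $\rho$. For $\rho\in[0,1]$ define
$$\lambda_0(\rho)=1-\frac{\arccos\rho}{\pi},\qquad \lambda_1(\rho)=\Big(\frac14+\frac{2\arcsin\rho+\arcsin(\rho^2)}{2\pi}\Big)^{1/2},$$
$$\lambda_2(\rho)=\sup\big\{\mathbb E\,\psi(X)\psi(Y):\ \mathbb E\,\psi(X)^2=1,\ \psi=0\text{ on }(-\infty,0)\big\}.$$
Put $\kappa_e=\max_{0\le\rho\le1}\frac{1+\rho}{2\lambda_e(\rho)}$. Then $\kappa_0\approx1.138$ and $\kappa_1\approx1.118$, and we prove $1.080<\kappa_2<1.085$. Finally, let
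$$K_{L,\infty}=\kappa_1\kappa_0^{L-1},\qquad K_{L,2}=\kappa_1^2\kappa_0^{L-2}\ \ (L\ge2),\qquad K_{1,2}=\kappa_2.$$

### 3.2 Accuracy–efficiency trade-offs

**Theorem 3.1 (A near-least monotone certificate).** *$H$ is the least monotone certificate. $S$ is a monotone certificate, computable to $b$ bits in time polynomial in $b$ and the size of $\theta$, and*
$$H(\theta)\le S(\theta)\le K_{L,p}\,H(\theta),\qquad S(\theta)\le P(\theta)\le N(\theta).$$
*For every pruning $\theta'$ of $\theta$,*
$$\mathrm{Gap}(\pi_{\theta'})\le\alpha c\Lambda\,S(\theta')\,\varepsilon\le\alpha c\Lambda\,S(\theta)\,\varepsilon.$$

The most harmful pruning picks a sign at each end of each connection and deletes the connections that disagree with those signs. The certificate $S$ relaxes the signs to vectors. No monotone certificate, however expensive, improves on it by more than $K_{L,p}$ on any network.

**Tightness of the bound.** The quantity $H$ also governs the value gap itself. Lemma B.1 gives a pruned network with $\Lambda=1$ and, for small $\varepsilon$, an admissible $\hat s$ such that $\Delta=g(\hat s)-g(0)$ has norm $H(\theta)\varepsilon$. Take $\Sigma$ isotropic, make every state absorbing, and give action $a$ the reward $R_{\max}\operatorname{sgn}\langle g(0)-a,\Delta\rangle$. As $\varepsilon\to0$, this attack costs
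$$(1+o(1))\,\frac{2R_{\max}}{1-\gamma}\,c\,H(\theta)\,\varepsilon.$$

Our second result shows that the factor $K_{L,p}$ cannot be reduced efficiently.

**Theorem 3.2 (The ratio is optimal).** *Fix $(L,p)\ne(1,2)$ and $1\le K'<K_{L,p}$. Given rational weights $\theta$ of depth $L$, it is Unique-Games-hard to compute a number between $H(\theta)$ and $K'H(\theta)$.*

The Unique Games Conjecture of Khot (2002) is proved in a recent preprint (OpenAI, 2026). With that result, Theorem 3.2 says that unless $\mathrm P=\mathrm{NP}$, no polynomial-time monotone certificate has a better ratio than $S$. We use the preprint only to pass from Unique-Games-hardness to NP-hardness.

For $p=2$, call a certificate *layerwise* if it has the form $\prod_\ell\varphi_\ell(W_\ell)$, where each $\varphi_\ell$ dominates the spectral norm and does not increase under pruning. The certificate $N$ is an example.

**Theorem 3.3 (Sharp comparison with layerwise certificates).** *For $p=2$, every layerwise certificate $C$ satisfies $S\le\kappa_2^L\,C$. For every $L$, the constant $\kappa_2^L$ is the smallest with this property.*

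More can be certified when the activations are known to be nondecreasing. Let $H^+\le H$ and $S^+\le S$ be defined by adding the constraints $v^{\ell+1}=u^\ell$.

**Theorem 3.4 (Nondecreasing activations).** *For networks with nondecreasing activations, $H^+$ is the least monotone certificate. It remains least if only ReLU, or only tanh, is allowed. For these networks $S^+$ is a polynomial-time monotone certificate, and*
$$H^+\le S^+\le2^{L/2}H^+.$$
*For $L\ge4$, approximating $H^+$ within any factor below $K_{\lfloor(L+2)/3\rfloor,p}$ is Unique-Games-hard.*

## 4 Examples and Comparisons

We compute two examples for $p=2$. The resulting ratios also hold for $p=\infty$, because $\|A\|_{\infty\to2}\le\sqrt{n_0}\|A\|_2$, with equality for constant matrices.

**The product of norms.** Let every layer be the square block-diagonal matrix $I_n\oplus n^{-1/2}\mathbf 1\oplus n^{-1/2}\mathbf 1^\top$, of order $2n+1$. Then $H=S=P=1$, whereas $N=n^{L/2}$.

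**The path bound.** Let every layer be $W=\mathcal H/n$, where $\mathcal H$ is a Hadamard matrix of order $n$. Then $P=N=1$. For unit vectors $x,y$ we have $\sum_{ij}W_{ij}\langle y_iu_i,x_jv_j\rangle\le\|W\|_2=n^{-1/2}$, so
$$S\le2^{-L}(1+n^{-1/2})^L.$$
Conversely, uniformly random signs show that $P\le2^LH^+\le 2^LH$ for every network.

| Certificate | Worst ratio to $H$ | $L=3$, $p=\infty$ |
|---|---|---|
| $N$ (Pedley et al.) | at least $n^{L/2}$ at width $2n+1$ | unbounded |
| Path bound $P$ | $2^L$ | $8$ |
| $S$ | at most $K_{L,p}$ | less than $1.45$ |

## 5 Conclusion and Future Work

We identified the least certificate that is monotone under pruning and approximated it with an optimal, width-independent ratio.

**Limitations and future work.** Optimality is among certificates that, like $N$, ignore biases and must survive every pruning. A certificate for one fixed network can be much smaller. We prove no hardness for a single layer under $\ell_2$ attacks, and the upper and lower bounds of Theorem 3.4 do not match. We have not evaluated $S$ on trained policies.

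## References

- F. Aurzada, M. Kettner (2019). Persistence exponents via perturbation theory: AR(1)-processes. arXiv:1810.09861.
- C. Borell (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*.
- P. Combettes, J.-C. Pesquet (2020). Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM J. Math. Data Sci.*
- I. Dinur, E. Mossel, O. Regev (2009). Conditional hardness for approximate coloring. *SIAM J. Comput.*; arXiv:cs/0504062.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas (2019). Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*.
- U. Feige, G. Schechtman (2002). On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Struct. Algorithms*.
- M. Goemans, D. Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*.
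- A. Gonon, N. Brisebarre, E. Riccietti, R. Gribonval (2024). A path-norm toolkit for modern networks. *ICLR*.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- S. Khot (2002). On the power of unique 2-prover 1-round games. *STOC*.
- S. Khot, G. Kindler, E. Mossel, R. O'Donnell (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*
- A. Kumar, A. Levine, S. Feizi (2022). Policy smoothing for provably robust reinforcement learning. *ICLR*.
- T. Li, S. K. Panda, Y. Xiang (2026). Certifying lower bounds for risk-sensitive reinforcement learning under adversarial state perturbations. arXiv:2609.10866.
- E. Mossel, R. O'Donnell, K. Oleszkiewicz (2010). Noise stability of functions with low influences. *Ann. Math.*
- B. Neyshabur, R. Tomioka, N. Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
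- OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.
- J. Pedley, B. Etheridge, S. J. Roberts, F. Quinzan (2025). Pruning cannot hurt robustness: certified trade-offs in reinforcement learning. arXiv:2510.12939.
- M. Shamrai (2025). Closed-form robustness bounds for second-order pruning of neural controller policies. arXiv:2507.02953.
- Z. Wang, G. Prakriya, S. Jha (2022). A quantitative geometric approach to neural-network smoothness. *NeurIPS*.
- H. Zhang et al. (2020). Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*.

# Appendices

## A Algorithm

The maximization (2) becomes convex after a change of variables. Use vectors $t^0,\dots,t^L\ge0$, one per layer of neurons. For each $\ell$, use a positive semidefinite matrix $Z^\ell$, indexed by the rows and columns of $W_\ell$, with diagonal $(t^\ell,t^{\ell-1})$. Maximize $\sum_it^L_i$ subject to $\|t^0\|_{p/2}\le1$ and
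$$2t_i^\ell\le\sum_j\Big(|W_{\ell,ij}|\sqrt{t_i^\ell t_j^{\ell-1}}+W_{\ell,ij}Z^\ell_{ij}\Big)\qquad\text{for all }\ell,i.\tag{3}$$
The geometric means are concave and are representable by $2\times2$ semidefinite constraints.

**Correctness.** Put $z^\ell=\sqrt{t^\ell}$. The admissible matrices $Z^\ell$ are exactly the Gram matrices of vectors $z_i^\ell u_i^\ell$ and $z_j^{\ell-1}v_j^\ell$, with $u^\ell_i,v^\ell_j$ unit vectors. Dividing by $2z_i^\ell$ shows that (3) is equivalent to
$$z^\ell\le W_\ell[u^\ell,v^\ell]z^{\ell-1};$$
both forms hold trivially in a coordinate where $z_i^\ell=0$. The matrices are nonnegative, so it is optimal to take equality. Hence the optimum is $S(\theta)^2$.

**Running time.** Put $a^\ell=|W_\ell|\cdots|W_1|\mathbf 1$ and $a^0=\mathbf 1$. Feasible points satisfy $z^\ell\le a^\ell$, so we may delete the neurons with $a^\ell_i=0$. The point with diagonal $Z^\ell$ and $z^\ell=4^{-\ell}a^\ell/(2n_0)$ is then strictly feasible, with slacks of polynomial bit length. The feasible set thus contains a known ball of radius $2^{-\rm poly}$ and lies in one of radius $2^{\rm poly}$. The ellipsoid method (Grötschel et al., 1988) gives the stated running time.

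## B Proofs

Throughout, $\operatorname{sgn}0=1$.

### B.1 Two lemmas

**Lemma B.1 (The least certificate).** *$H$ and $S$ are monotone certificates, and every monotone certificate is at least $H$.*

**Proof.** Run the network on two inputs. Let $x_{\ell-1}$ be the difference of the inputs to layer $\ell$, and let $d_\ell=W_\ell x_{\ell-1}$. With $u^\ell=\operatorname{sgn}d_\ell$ and $v^\ell=\operatorname{sgn}x_{\ell-1}$,
$$|d_\ell|=\operatorname{diag}(u^\ell)W_\ell\operatorname{diag}(v^\ell)\,|x_{\ell-1}|\le W_\ell[u^\ell,v^\ell]\,|x_{\ell-1}|.$$
Also $|x_\ell|\le\mathrm{Lip}(\sigma_\ell)|d_\ell|$. Iterating shows that $H$, and hence $S\ge H$, is a certificate. Pruning sets entries of the nonnegative factors in (2) to zero, so both are monotone.

Now take signs attaining $H(\theta)$. Let $W'_\ell$ keep the entries with $u_i^\ell W_{\ell,ij}v_j^\ell>0$, so that
$$W_\ell[u^\ell,v^\ell]=\operatorname{diag}(u^\ell)W_\ell'\operatorname{diag}(v^\ell).$$
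Use the activation $|\cdot|$. Choose the biases successively so that, at input $0$, neuron $i$ of hidden layer $\ell$ has pre-activation $u_i^\ell v_i^{\ell+1}$. The pruned network is affine near $0$. Up to signs of rows and columns, its Jacobian there is the product in (2). Every monotone certificate therefore has $C(\theta)\ge C(\theta')\ge H(\theta)$. ∎

**Lemma B.2 (Rounding inequalities).** *We have $1.080<\kappa_2<1.085$. There are even functions $\phi_1,\phi_2\ge0$ with $\mathbb E\phi_e(X)^2=1$ such that, for every correlation $\rho\in[-1,1]$,*
$$\Pr(XY>0)\ge\frac{1+\rho}{2\kappa_0},\quad \mathbb E[\phi_1(X)1_{XY>0}]\ge\frac{1+\rho}{2\kappa_1},\quad \mathbb E[\phi_2(X)\phi_2(Y)1_{XY>0}]\ge\frac{1+\rho}{2\kappa_2}.$$

**Proof.** The first inequality is that of Goemans and Williamson. For $e\in\{1,2\}$, let $r$ attain $\kappa_e$ and put $m=1/(2\kappa_e)$. We have $\lambda_e(0)=\frac12$, $\lambda_e(1)=1$ and $\lambda_e(\frac12)<\frac34$ (for $e=2$, see Step 1). So $0<r<1$.

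In each case we choose $\phi_e$ so that the left side $F(\rho)$ is convex on $[0,1]$, is at most $\lambda_e$ there, and equals $\lambda_e$ at $r$. Both $F$ and the line $m(1+\rho)$ then touch the differentiable function $\lambda_e$ from below at $r$. Consequently
$$F(r)=m(1+r),\qquad F'(r)=m,\qquad F(\rho)\ge m(1+\rho)\ \text{ on }[0,1].\tag{4}$$
Negative $\rho$ must be treated separately.

*Case $e=1$.* Let $\omega_\rho(x)=\Pr(XY>0\mid X=x)$. Take $Y,Y'$ conditionally independent given $X$, with correlations $\rho$ and $r$ to $X$. The trivariate orthant formula gives
$$\mathbb E\,\omega_\rho(X)\omega_r(X)=\Pr(X,Y,Y'\text{ have equal signs})=\frac14+\frac{\arcsin\rho+\arcsin r+\arcsin(\rho r)}{2\pi}.$$
The same formula with equal correlations gives $\|\omega_\rho\|_2=\lambda_1(\rho)$. Set $\phi_1=\omega_r/\lambda_1(r)$. Cauchy–Schwarz gives $F\le\lambda_1$, with equality at $r$. By the formula, $F$ is convex on $[0,1]$ and concave on $[-1,0]$. Since $F(-1)=0$ and $F(0)\ge m$, the inequality in (4) extends to $[-1,0]$.

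*Case $e=2$.* Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials, and let $U_\rho$ be the Ornstein–Uhlenbeck operator, so $U_\rho\mathrm{He}_k=\rho^k\mathrm{He}_k$. Put $\chi_k=\sqrt2\,\mathrm{He}_k1_{x>0}$. The even-indexed $\chi_k$ form an orthonormal basis of Gaussian $L^2(0,\infty)$, and so do the odd-indexed ones. The number $\lambda_2(\rho)$ is the norm of the compression of $U_\rho$ to this space,
$$U_\rho^+=\tfrac12\sum_k\rho^k\chi_k\chi_k^\top.$$

As a supremum of power series with nonnegative coefficients, $\lambda_2$ is convex and lower semicontinuous, hence continuous, on $[0,1]$. For $0<\rho<1$, the operator $U^+_\rho$ is compact, is analytic in $\rho$, and has a strictly positive kernel. By the Perron–Frobenius theorem for such kernels, its top eigenvalue is simple with a positive eigenfunction. In particular $\lambda_2$ is differentiable on $(0,1)$.

Let $\psi$ be the unit positive eigenfunction at $r$, extended by zero, and set $\phi_2(x)=\psi(|x|)/\sqrt2$. Then
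$$F(\rho)=\mathbb E\,\psi(X)\psi(Y)=\sum_ka_k\rho^k,\qquad a_k=\tfrac12\langle\psi,\chi_k\rangle^2,$$
and (4) holds.

*Step 1: $m<0.4627$.* With $O=\sum_{k\text{ odd}}2^{-k}\chi_k\chi_k^\top$, we have $2U^+_{1/2}\preceq\frac14I+\frac34\chi_0\chi_0^\top+O$. For odd $k$, the numbers $\langle\chi_0,\chi_k\rangle^2$ are the Taylor coefficients $\frac2\pi,\frac1{3\pi},\frac3{20\pi},\dots$ of $\frac2\pi\arcsin$, and they sum to $1$. Hence
$$\langle\chi_0,(1.138I-O)^{-1}\chi_0\rangle\le\frac{0.6367}{0.638}+\frac{0.1062}{1.013}+\frac{0.0478}{1.106}+\frac{0.2096}{1.130}<\frac43.$$
By the Schur complement criterion, $\frac34\chi_0\chi_0^\top+O\preceq1.138I$. Thus $\lambda_2(\frac12)\le0.694$ and $m\le0.694/1.5<0.4627$.

*Step 2: $m\ge0.461$ and $r<0.6$.* Put $\beta=\arccos(-\rho)$. The test function $(1+bx)1_{x>0}$ gives
$$\lambda_2(\rho)\ge F_b(\rho):=\frac{\frac{\beta}{2\pi}+\frac{b(1+\rho)}{\sqrt{2\pi}}+\frac{b^2(\sqrt{1-\rho^2}+\rho\beta)}{2\pi}}{\frac{1+b^2}2+\frac{2b}{\sqrt{2\pi}}}.$$
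We have $F_{0.55}(\frac12)=0.69221\ldots$ and $F'_{0.55}(\frac12)=0.46237\ldots$. The convex function $F_{0.55}$ lies above this tangent, and hence above $0.461(1+\rho)$, on $[0,1]$. So $m\ge0.461$, which with Step 1 gives the bounds on $\kappa_2$.

Next, $F_{0.75}(0.6)>0.7405>1.6\cdot0.4627$. The set $\{\rho:\lambda_2(\rho)\le0.4627(1+\rho)\}$ is an interval containing $\frac12$ and $r$ but not $0.6$. So $r<0.6$.

*Step 3: coefficient estimates.* Since $F(1)=1$ and $F(-1)=0$, the even and odd coefficients each sum to $\frac12$. Put
$$\delta=\tfrac12-m\in[0.037,0.039],\qquad \mu=\tfrac12-a_1,\qquad D=\sum_{k\text{ even}}ka_k.$$
By (4), $a_0\ge m$, so the other even coefficients sum to at most $\delta$.

The angle between $\psi$ and $\chi_0$ is at most $\arccos\sqrt{0.922}<0.284$. The angle between $\chi_0$ and $\chi_1$ is $\arccos\sqrt{2/\pi}>0.647$. The acute angle between $\psi$ and $\chi_1$ therefore exceeds $0.363$, and $\mu\ge\frac12\sin^2(0.363)>0.06$.

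The number $D$ is the Gaussian Dirichlet energy of the even part $\psi(|x|)/2$ of $\psi$. On $(0,\infty)$ we have $\psi=U_r\psi/\lambda_2(r)$. Using $F'(r^2)\le F'(r)=m$,
$$D=\tfrac12\mathbb E[\psi'(X)^21_{X>0}]\le\frac{\sum_kkr^{2k}a_k}{2\lambda_2(r)^2}=\frac{r^2F'(r^2)}{2m^2(1+r)^2}\le\frac{r^2}{2m(1+r)^2}<0.153.$$
Thus $\mu>\delta$ and $D<2\mu+\delta$.

*Step 4: negative correlations.* For $0\le t<1$, write $[k]=1+t+\dots+t^{k-1}$. Then $[k]\ge1+t+t^2$ for $k\ge3$, and $[k]\le(1+t-2t^2)+kt^2$ for $k\ge2$. Since $F(-1)=0$,
$$\begin{aligned}\frac{F(-t)}{1-t}&=\sum_{k\text{ odd}}a_k[k]-\sum_{k\ge2\text{ even}}a_k[k]\\&\ge\tfrac12+\mu(t+t^2)-\delta(1+t-2t^2)-Dt^2\\&=m+(\mu-\delta)(t-t^2)+(2\mu+\delta-D)t^2\ \ge\ m.\qquad∎\end{aligned}$$

### B.2 Proof of Theorem 3.1

Lemma B.1 and Appendix A give minimality, monotonicity and computability. The entrywise inequality $W[u,v]\le|W|$ gives $S\le P$. The spectral norm of $|W|$ is at most both $\|W\|_F$ and $\sqrt{\|W\|_1\|W\|_\infty}$, which gives $P\le N$.

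**Value bound.** Suppose the network output moves by $\Delta$. For Gaussian policies, with $\Phi$ the normal distribution function,
$$D_{\rm TV}=2\Phi(\|\Sigma^{-1/2}\Delta\|_2/2)-1\le c\|\Delta\|_2.$$
For softmax policies, move the logits along a segment in unit time. At an intermediate distribution $w$, the speed in total variation is
$$\tfrac12\mathbb E_{a\sim w}|\Delta_a-\mathbb E_w\Delta|\le\tfrac14\big(\max_a\Delta_a-\min_a\Delta_a\big)\le\|\Delta\|_2/\sqrt8.$$
In the pruned network $\|\Delta\|_2\le\Lambda S(\theta')\varepsilon$, so (1) applies.

**Approximation ratio.** Take vectors attaining (2) and put $B_\ell=W_\ell[u^\ell,v^\ell]$. Then $S=y^\top B_L\cdots B_1x$ for some $x,y\ge0$ with $\|x\|_p=\|y\|_2=1$.

Draw independent standard Gaussian vectors $G_1,\dots,G_L$. Replace each vector of layer $\ell$ by the sign of its inner product with $G_\ell$, and call the resulting matrix $\bar B_\ell$. Fix an entry, and let $\rho$ be the correlation of $X=\langle G_\ell,u_i^\ell\rangle$ and $Y=\operatorname{sgn}(W_{\ell,ij})\langle G_\ell,v_j^\ell\rangle$. Then, almost surely,
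$$\bar B_{\ell,ij}=|W_{\ell,ij}|\,1_{XY>0},\qquad B_{\ell,ij}=|W_{\ell,ij}|\,\tfrac{1+\rho}2.$$

Let $e(\ell)=1_{\ell=L}+1_{\ell=1,\,p=2}$, so that $K_{L,p}=\prod_\ell\kappa_{e(\ell)}$. Put $\bar y_i=y_i\phi_{e(L)}(\langle G_L,u_i^L\rangle)$. If $p=2$, put $\bar x_j=x_j\phi_{e(1)}(\langle G_1,v_j^1\rangle)$, and otherwise put $\bar x=x$.

Expand $\bar y^\top\bar B_L\cdots\bar B_1\bar x$ over paths. Every term is nonnegative, and its expectation factorizes over the layers. Lemma B.2 bounds each factor, so
$$\frac{S}{K_{L,p}}\le\mathbb E\,\bar y^\top\bar B_L\cdots\bar B_1\bar x\le H\,\mathbb E\big[\|\bar y\|_2\|\bar x\|_p\big]\le H.$$
The last step is Cauchy–Schwarz, since $\mathbb E\|\bar y\|_2^2=\mathbb E\|\bar x\|_p^2=1$. ∎

### B.3 Proof of Theorem 3.2

For one matrix, define
$$h_{p\to q}(A)=\max_{u_i,v_j\in\{\pm1\}}\|A[u,v]\|_{p\to q}=\max_{\|x\|_p\le1}\big\|\tfrac12(|A||x|+|Ax|)\big\|_q.\tag{5}$$
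The second form follows by writing $x=\operatorname{diag}(v)z$ with $z\ge0$ and optimizing each $u_i$. Norm duality in the first form gives $h_{2\to1}(A^\top)=h_{\infty\to2}(A)$.

**Lemma B.3 (Exact composition).** *Given $A_1,\dots,A_L$ with $L\ge2$, one can construct in polynomial time a network with*
$$H=h_{p\to1}(A_1)\cdot\prod_{1<\ell<L}h_{\infty\to1}(A_\ell)\cdot h_{\infty\to2}(A_L).$$

**Proof.** Let $A_\ell$ have row set $I_\ell$ and column set $J_\ell$. Index the inputs by $J_1$, hidden layer $\ell$ by $I_\ell\times J_{\ell+1}$, and the outputs by $I_L$. Set
$$W_\ell\big((i,j'),(i',j)\big)=A_\ell(i,j),$$
omitting $i'$ when $\ell=1$ and $j'$ when $\ell=L$.

Fix signs and $z_0\ge0$ with $\|z_0\|_p\le1$, and put $z_\ell=W_\ell[u^\ell,v^\ell]z_{\ell-1}$. We construct vectors $m_\ell$ with $z_\ell(i,j')\le m_\ell(i)$. Start with
$$m_1=\tfrac12\big(|A_1|z_0+|A_1\operatorname{diag}(v^1)z_0|\big).$$
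If $m_{\ell-1}=0$, all later vectors vanish. Otherwise put
$$\bar v_j=\sum_{i'}\frac{m_{\ell-1}(i')}{\|m_{\ell-1}\|_1}\,v^\ell_{(i',j)}\in[-1,1].$$
Summing over $i'$ shows that we may take
$$m_\ell=\|m_{\ell-1}\|_1\cdot\tfrac12\big(|A_\ell|\mathbf 1+|A_\ell\bar v|\big).$$
Its $q$-norm is convex in $\bar v$, so it is at most $\|m_{\ell-1}\|_1h_{\infty\to q}(A_\ell)$. This proves the upper bound.

For equality, choose $z_0,v^1$ optimally in (5). For $\ell\ge2$, let $v^\ell_{(i',j)}$ be the $j$th entry of an optimal sign vector for $A_\ell$. Choosing each $u^\ell$ optimally then makes every inequality tight. ∎

**Unique games.** A unique game is a distribution on edges $(v,w,\varpi)$ of a bipartite multigraph, where $\varpi$ is a permutation of $\{1,\dots,R\}$. A labelling $\mathrm{lab}$ satisfies an edge if $\varpi(\mathrm{lab}(v))=\mathrm{lab}(w)$. The $\zeta$-gap problem is to distinguish games in which some labelling satisfies mass at least $1-\zeta$ (YES) from games in which every labelling satisfies mass at most $\zeta$ (NO).

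A task is Unique-Games-hard if, for some $\zeta>0$ and each fixed $R$, this problem reduces to it in polynomial time. OpenAI (2026) proves that for every $\zeta\in(0,\frac12)$ the problem is NP-hard for some fixed $R$. We may assume $R\ge1/\zeta$, since otherwise a random labelling excludes the NO case.

Let $T_\rho$ be the noise operator on $\{\pm1\}^R$, and let $\mathrm{Inf}_a^{\le k}(f)=\sum_{J\ni a,\,|J|\le k}\hat f(J)^2$. We use the following case of Dinur et al. (2009, Theorem 3.1 of the arXiv version). For $0<\rho<1$ and $\eta>0$ there are $\tau>0$ and $k$, independent of $R$, with this property. If $f,f':\{\pm1\}^R\to[0,1]$ and $\max_a\mathrm{Inf}_a^{\le k}(f)<\tau$, then
$$\mathbb E[f'\,T_\rho f]\le\Pr(X>t',\,Y>t)+\eta,\tag{6}$$
where $\Pr(Y>t)=\mathbb Ef$ and $\Pr(X>t')=\mathbb Ef'$.

The case $q=1$ of the next lemma is essentially due to Khot et al. (2007).

**Lemma B.4 (One hard layer).** *Fix $q\in\{1,2\}$, a rational $\rho\in(0,1)$ and $\eta_0>0$. For all small enough $\zeta$ and fixed $R\ge1/\zeta$, a game can be mapped in polynomial time to a rational matrix $A$ such that*
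$$\text{YES}\ \Rightarrow\ h_{\infty\to q}(A)\ge\tfrac{1+\rho}2-\eta_0,\qquad \text{NO}\ \Rightarrow\ h_{\infty\to q}(A)\le\lambda_{q-1}(\rho)+\eta_0.$$

**Proof.** *Construction.* Index rows by $(v,x)$ with $x\in\{\pm1\}^R$. Let $\nu$ be the law of a row when $v$ comes from a random edge and $x$ is uniform. Index columns by $(w,y)$ with $y\in\{\pm1\}^R$ and $y_1=1$. A vector $s$ on the columns is the same as a family of odd functions $s_w$ on the cube. Define a matrix $M$ by
$$f_v(x)=\mathbb E_{(w,\varpi)\mid v}\,s_w(x\circ\varpi^{-1}),\qquad (Ms)(v,x)=T_\rho f_v(x).$$

Row $i$ of $M$ has $\ell_1$-norm $1-d_i$ for some $d_i\in[0,1]$. To restore the norm to $1$, let $\mathcal H$ consist of distinct rows of a Sylvester–Hadamard matrix of order $n$, one for each row of $M$. Put
$$A=\operatorname{diag}(\nu)^{1/q}\,\big[\,M\ \ \ \operatorname{diag}(d)\mathcal H/n\,\big].$$
By convexity, the maximum in (5) is attained at a sign vector. For a sign vector $s'$ on the new columns, $\|\mathcal Hs'/n\|_2\le1$. Since $\max_i\nu_i\le2^{-R}$, it follows that $h_{\infty\to q}(A)$ is within $2^{-R/2}$ of
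$$\max_{s\in\{\pm1\}^{\rm columns}}\big\|\tfrac12(1+|Ms|)\big\|_{L^q(\nu)}.\tag{7}$$
Rounding the row multipliers to rationals changes $h_{\infty\to q}(A)$ by a factor as close to $1$ as we wish.

*Completeness.* Take $s_w(y)=y_{\mathrm{lab}(w)}$. Then $\mathbb E|Ms|\ge\mathbb E[x_{\mathrm{lab}(v)}Ms]\ge\rho(1-\zeta)$. So (7) is at least $(1+\rho-\zeta)/2$.

*Soundness.* Fix $s$ and $\eta>0$, and take $\tau,k$ from (6). Call $v$ bad if $\mathrm{Inf}_a^{\le k}(f_v)\ge\tau$ for some $a$, and label it by such an $a$. Label $w$ by a random member of the list $\{b:\mathrm{Inf}_b^{\le k}(s_w)\ge\tau/2\}$, which has at most $2k/\tau$ members. Label the remaining vertices arbitrarily.

Influences are convex and at most $1$. So at a bad $v$, edges of conditional mass at least $\tau/2$ have $\varpi(a)$ in the list of $w$. In the NO case this gives $\Pr(v\text{ is bad})\le4k\zeta/\tau^2$.

For any other $v$, put $Q=T_\rho\frac{1+f_v}2$ and $Q^*=\Pr(Y>0\mid X)$. The function $f_v$ is odd, so $\frac{1+f_v}2$ has mean $\frac12$. Applying (6) to it with $f'=1_{Q>t}$ gives
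$$\mathbb E(Q-t)_+\le\mathbb E(Q^*-t)_++\eta\qquad\text{for every }t.\tag{8}$$
Both $Q$ and $Q^*$ take values in $[0,1]$ and are symmetric about $\frac12$. Any such variable $Z$ satisfies
$$\mathbb E\max(Z,1-Z)=\tfrac12+2\mathbb E(Z-\tfrac12)_+,$$
$$\mathbb E\max(Z,1-Z)^2=\tfrac14+2\mathbb E(Z-\tfrac12)_++4\int_{1/2}^1\mathbb E(Z-t)_+\,dt.$$
Now $\max(Q,1-Q)=\frac12(1+|T_\rho f_v|)$. Also $\max(Q^*,1-Q^*)=\omega_\rho(X)$, whose $L^q$-norm is $\lambda_{q-1}(\rho)$. By (8), the $q$th power of (7) is at most
$$\lambda_{q-1}(\rho)^q+4\eta+4k\zeta/\tau^2.$$
Choose $\eta$ small, and then $\zeta$ small. ∎

**Completing the proof.** Apply Lemma B.4 to the same game for $q=1$ and $q=2$, with $\rho$ close to a maximizer for $\kappa_{q-1}$. This gives matrices $A^{(1)},A^{(2)}$ whose YES-to-NO ratios are arbitrarily close to $\kappa_0,\kappa_1$.

For $L=1$ and $p=\infty$, use $A^{(2)}$. For $L\ge2$, apply Lemma B.3 with $A_L=A^{(2)}$ and all middle matrices equal to $A^{(1)}$. Take $A_1=A^{(1)}$ if $p=\infty$, and $A_1=(A^{(2)})^\top$ if $p=2$. The ratios multiply to a number arbitrarily close to $K_{L,p}$, so a $K'$-approximation decides the game. ∎

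### B.4 Proof of Theorem 3.3

Write $h=h_{2\to2}$. By Lemma B.1 with $L=1$, $h$ is the least admissible choice of $\varphi_\ell$. Submultiplicativity and Theorem 3.1 for one layer give
$$S(\theta)\le\prod_\ell S(W_\ell)\le\kappa_2^L\prod_\ell h(W_\ell)\le\kappa_2^LC(\theta).$$

**Sharpness.** Let $r$ attain $\kappa_2$, and let $X,Y$ now be standard Gaussian vectors in $\mathbb R^d$ with cross-covariance $rI$. Borell's theorem (1985) states that, among sets $E,E'$ of given Gaussian measures, $\Pr(X\in E,Y\in E')$ is maximized by half-spaces $\{x_1>t\}$ and $\{x_1>t'\}$.

Partition $\mathbb R^d$, up to a null set, into cones $\pm E_1,\dots,\pm E_n$ of angular diameter at most $1/d$. Let $\nu_i>0$ be the measure of $E_i$. Choose unit vectors $z_i\in E_i$, put $\xi_{ij}=\operatorname{sgn}\langle z_i,z_j\rangle$, and define the symmetric matrix
$$W_{ij}=\xi_{ij}\Pr(X\in E_i,\ Y\in\xi_{ij}E_j)\big/\sqrt{\nu_i\nu_j}.$$

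Given signs $u,v$ and unit vectors $x,y\ge0$, let
$$f=\sum_iy_i\nu_i^{-1/2}1_{u_iE_i},\qquad f'=\sum_jx_j\nu_j^{-1/2}1_{v_jE_j}.$$
Then $y^\top W[u,v]x\le\mathbb Ef(X)f'(Y)$. Both functions have norm $1$ and support of measure at most $\frac12$. Apply Borell's theorem to their level sets. This bounds the expectation by that of their increasing rearrangements in $x_1$, which vanish on the negative half-line. Hence $h(W)\le\|U_r^+\|=\lambda_2(r)$.

Now take the unit vector $x_i=\sqrt{2\nu_i}$. Let $Z$ be the inner product of the representatives $\pm z_i$ of the cones containing $X$ and $Y$. Then
$$x^\top W[z,z]x\ge\mathbb E\big[\tfrac{1+Z}2\,1_{Z>0}\big]\longrightarrow\tfrac{1+r}2,$$
because $Z\to r>0$ in probability as $d\to\infty$. Since $W[z,z]$ is symmetric,
$$S(W,\dots,W)\ge\|W[z,z]\|_2^L\ge(\kappa_2-o(1))^L\,h(W)^L.\qquad∎$$

### B.5 Proof of Theorem 3.4

**Certificates.** In Lemma B.1, a nondecreasing activation gives $x_\ell=\operatorname{diag}(u^\ell)|x_\ell|$, so we may take $v^{\ell+1}=u^\ell$. For the converse, every required slope $u_i^\ell v_i^{\ell+1}$ now equals $1$. ReLU has this slope at $1$, and tanh has it at $0$. In Appendix A, take the $Z^\ell$ to be submatrices of one positive semidefinite matrix indexed by all neurons. The rest of both arguments is unchanged.

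**Approximation ratio.** Each neuron now carries one vector. For an edge of weight $W_{ij}$, let $t\in[0,\pi]$ be the angle between $u_i$ and $\operatorname{sgn}(W_{ij})u_j$, and put $w=\cos^2(t/2)$. Its entry in (2) is $|W_{ij}|w$. Given a sign for each neuron, say that the edge *survives* if the product of the signs at its ends is $\operatorname{sgn}W_{ij}$. By expansion over paths, it suffices to find random signs under which every path survives with probability at least $2^{-L/2}\prod_\ell w_\ell$.

Choose a residue modulo $3$ uniformly, and cut the network at the weight layers with that residue. Round the resulting blocks independently, each with an additional fair global sign. Along a path, cut edges then survive independently with probability $\frac12$, whatever happens within blocks.

In a block with at most one weight layer, use one random hyperplane. An edge there survives with probability at least $w/\kappa_0\ge2^{-1/4}w^{3/2}$.

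In a block with two weight layers, use one hyperplane with probability $0.64$. Otherwise give its first or its last layer of neurons, each with probability $0.18$, a separate hyperplane. Two consecutive edges with mean angle $t$ both survive with probability at least
$$G(t)=0.64\,(1-2t/\pi)_++0.18\,(1-t/\pi).$$

We claim that $G(t)\ge f(t):=2^{-1/2}\cos^6(t/2)$. The function $f$ is concave up to $t_0=2\arctan(5^{-1/2})<1$ and convex afterwards. On $[0,t_0]$, its tangent at $\pi/6$ gives
$$f(t)\le0.8161-0.4616\,t\le0.82-1.46\,t/\pi=G(t).$$
On $[t_0,\pi/2]$ and $[\pi/2,\pi]$, $G$ is affine, so it suffices to check the endpoints. There $f(\pi/2)<0.09=G(\pi/2)$ and $f(\pi)=G(\pi)=0$. This proves the claim.

By log-concavity of the cosine, $f(t)\ge2^{-1/2}(w_1w_2)^{3/2}$. So for each residue, a path survives with probability at least the product of $\frac12$ per cut edge and $2^{-1/4}w^{3/2}$ per uncut edge. Each edge is cut for exactly one residue. The arithmetic–geometric mean inequality bounds the average over residues from below by
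$$\prod_\ell\big(2^{-1}\cdot2^{-1/2}w_\ell^3\big)^{1/3}=2^{-L/2}\prod_\ell w_\ell.$$

**Hardness.** By the proof of Lemma B.1, $H^+$ is the largest norm of a product of pruned weight matrices. The quantity $H$ is the same maximum with arbitrary diagonal $\{0,\pm1\}$ matrices allowed between the factors.

After each hidden neuron of a network of depth $L'$, insert two layers with weights $(1,1)^\top$ and $(1,-1)$. Their prunings realize exactly the multipliers $0,\pm1$. So $H^+$ of the new network, of depth $3L'-2$, equals $H$ of the old one. Take $L'=\lfloor(L+2)/3\rfloor$, pad with identity layers, and apply Theorem 3.2. ∎
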